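\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\pcov}{\mathrm{Pcov}}
\newcommand{\pc}{\mathrm{PC}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{FDR Control and Sure Screening with Knockoff Features:\\
A Proof by One Sign Flip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
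\maketitle

\begin{abstract}
This paper gives a short proof of the main result of Liu, Ke, Liu and Li on the
PC-Knockoff procedure. Conditionally on the success of its screening step, the
procedure controls the false discovery rate (FDR) at any level $\alpha$. Under a
signal strength condition it retains all $s$ active features with high
probability if $\alpha\ge 1/s$, and loses this guarantee if $\alpha<1/s$.
Our proof rests on one observation: changing the sign of a selected statistic
moves the ``$+1$'' of the knockoff+ rule from the numerator to the denominator.
This writes the FDR exactly as the mean of a random variable that never exceeds
$\alpha$, with no martingale and no comparison of leave-one-out thresholds. The
screening statements are proved with explicit constants. The only result quoted
without proof is the bounded differences inequality.
\end{abstract}

\section{Introduction}

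When features far outnumber observations, it is common to rank them by their
marginal association with the response and discard the weak ones
\citep{fan2008}. A generous cut-off keeps the active features but admits many
inactive ones. \citet{liu2019} addressed this conflict with a two-step
procedure, PC-Knockoff. It screens by the projection correlation of
\citet{zhu2017} on one part of the sample, and applies the knockoff+ filter
\citep{barber2015,candes2018} to the survivors on the other part, in the manner
of \citet{barber2019}. Their main result, stated in their Theorems 4 and 5,
is that FDR control at level $\alpha$ and sure screening of the $s$ active
features hold together when $\alpha\ge1/s$, with a phase transition at $1/s$.

The core of this result is the FDR bound for knockoff+. The proofs known to us
start by reducing it to
\begin{equation}\label{eq:old}
\E\left[\frac{V_+}{1+V_-}\right]\le1,
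\end{equation}
where $V_+$ and $V_-$ count the inactive features whose statistics lie beyond
the data-dependent threshold on the positive and the negative side.
\citet{barber2015} obtain \eqref{eq:old} from a reverse supermartingale, optional
stopping and a binomial calculation. This is the route taken by \citet{liu2019},
and by the recent exposition of \citet{hemerik2026}. In the target--decoy
literature, where the FDR bound was found independently by \citet{he2015},
\citet{rajchert2022} evaluate the same ratio by conditioning on the counts at
the threshold and relating it to the initial run of positive signs. Closest to
our argument is the leave-one-out proof of \citet{barber2020}, also used by
\citet{zhang2026}. It introduces a threshold $T_j$ for each feature, exchanges
the two signs of the $j$th statistic, and then needs a separate lemma, giving
conditions under which $T_j=T_k$, to add up the resulting terms.

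In this paper we keep the idea of \citet{barber2020} of changing one sign at a
time, but apply it directly to the false discovery proportion. The knockoff+
rule tests $(1+N_-)/N_+\le\alpha$, where $N_+$ and $N_-$ are the two tail counts.
Once a selected statistic has been made negative, the same test reads
$N_-/(1+N_+)\le\alpha$, whichever statistic it was. Hence a single explicit
threshold serves all features, and the FDR bound is the inequality that defines
this threshold. The reduction to \eqref{eq:old}, the family $T_j$ and the lemma
comparing its members all disappear, and we get an exact formula for the FDR.
We have not seen this formula elsewhere. \citet{soloff2026} also transfers
errors to negative statistics by a sign flip, for a different procedure and
error rate.

The other two ingredients are standard tools, which we apply in full so that
no result of \citet{liu2019} is assumed. The sample projection covariance is a
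bounded $V$-statistic, so the inequality of \citet{mcdiarmid1989} applies to it,
as it does to kernel statistics \citep{gretton2012}. The phase transition follows
from the classical exponential bound for a ruin probability
\citep[Chapter XIV]{feller1968}. Random walk crossings were used earlier to study
knockoff thresholds by \citet{katsevich2019}, \citet{li2021} and
\citet{zhang2026}.

Section~\ref{sec:screen} treats the projection correlation.
Section~\ref{sec:fdr} states the FDR formula and the main theorem,
Section~\ref{sec:example} illustrates them, and Section~\ref{sec:con} concludes.
The proofs are in the Appendix.

\section{Model-free screening}\label{sec:screen}

\subsection{Projection correlation}

Let $(\bx_i,\by_i)$, $i\ge1$, be independent copies of a pair of random vectors
$(\bx,\by)$. Write $a_{klr}\in[0,\pi]$ for the angle between $\bx_k-\bx_r$ and
$\bx_l-\bx_r$, taken to be $0$ if either vector vanishes, and define $b_{klr}$
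from the $\by_i$ in the same way. We work with the squared projection covariance
in the angular form of \citet{zhu2017}, which is equation (3) of
\citet{liu2019}:
\begin{equation}\label{eq:pcov}
\pcov(\bx,\by)^2=\E\big[a_{143}(b_{143}+b_{253}-2b_{243})\big].
\end{equation}
Its estimate from $n$ observations is
\[
\wh{\pcov}(\bx,\by)^2=n^{-3}\sum_{k,l,r=1}^n A_{klr}B_{klr},
\qquad
A_{klr}=a_{klr}-\bar a_{k\cdot r}-\bar a_{\cdot lr}+\bar a_{\cdot\cdot r},
\]
where a dot denotes an average over that index and $B_{klr}$ is formed likewise
from $b_{klr}$. The squared projection correlation is
\[
\pc(\bx,\by)^2=\frac{\pcov(\bx,\by)^2}{\pcov(\bx,\bx)\,\pcov(\by,\by)},
\]
and $\wh{\pc}(\bx,\by)^2$ is the same ratio of estimates. Either ratio is set to
$0$ when its denominator vanishes.

\begin{theorem}\label{thm:conc}
Let $c_0=1/(3200\pi^4)$. For all $n\ge1$ and $\varepsilon>0$,
\begin{equation}\label{eq:conc1}
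\Pr\big\{|\wh{\pcov}(\bx,\by)^2-\pcov(\bx,\by)^2|\ge\varepsilon\big\}
\le2\exp(-4c_0n\varepsilon^2).
\end{equation}
If $\pcov(\bx,\bx)^2$ and $\pcov(\by,\by)^2$ are both at least $\tau>0$, then
\begin{equation}\label{eq:conc2}
\Pr\big\{|\wh{\pc}(\bx,\by)^2-\pc(\bx,\by)^2|\ge\varepsilon\big\}
\le6\exp(-c_0\tau^2n\varepsilon^2).
\end{equation}
\end{theorem}

This is a version of Theorem 1 of \citet{liu2019} with explicit constants and no
restriction linking $n$ and $\varepsilon$.

\subsection{PC-Screen procedure}

From now on $\bx=(X_1,\dots,X_p)$ is the feature vector and $\by\in\R^q$ is the
response. The active set $\calA$, of size $s$, indexes the features on which the
conditional law of $\by$ given $\bx$ depends. Thus this law is a function of
$\bx_{\calA}$ alone. PC-Screen ranks the features by $\wh{\pc}(X_k,\by)^2$. The
following is part of the standing assumptions of \citet{liu2019}.

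\begin{condition}[Non-degeneracy]\label{cond:nd}
$\min_k\pcov(X_k,X_k)^2\ge\sigma_0^2$ for some $\sigma_0>0$.
\end{condition}

We put $\tau=\min\{\sigma_0^2,\pcov(\by,\by)^2\}$.

\begin{remark}
For a scalar response, the assumptions of \citet{liu2019} give
$\tau=\sigma_0^2$. For a vector response their constants depend on
$\pcov(\by,\by)$ through their Theorem 1, as ours do through $\tau$. If
$\pcov(\by,\by)=0$, all projection correlations with $\by$ vanish. Therefore
$\tau>0$ under the signal condition \eqref{eq:signal} below.
\end{remark}

\section{Screening with FDR control}\label{sec:fdr}

\subsection{FDR control by one sign flip}

For $\bw\in\R^d$, let $\calW=\{|w_1|,\dots,|w_d|\}\setminus\{0\}$, and for
$0<t\le\infty$ let
\[
N_+(t)=\#\{j:w_j\ge t\},\qquad N_-(t)=\#\{j:w_j\le-t\}.
\]
Fix $\alpha\in[0,1]$. With $\min\varnothing=\infty$, define
\begin{align}
T&=\min\{t\in\calW:\ 1+N_-(t)\le\alpha N_+(t)\},\label{eq:T}\\
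T^*&=\min\{t\in\calW:\ N_-(t)\le\alpha(1+N_+(t))\}.\label{eq:Tstar}
\end{align}
The knockoff+ filter selects $\{j:w_j\ge T\}$. The second threshold $T^*$ is used
only in the analysis.

\begin{theorem}[FDR formula]\label{thm:flip}
Let $\bw$ be a random vector and let $\calH\subseteq\{1,\dots,d\}$. Suppose that,
for each $j\in\calH$, replacing $w_j$ by $-w_j$ leaves the law of $\bw$
unchanged. Then
\begin{equation}\label{eq:formula}
\E\left[\frac{\#\{j\in\calH:w_j\ge T\}}{N_+(T)\vee1}\right]
=\E\left[\frac{\#\{j\in\calH:w_j\le-T^*\}}{1+N_+(T^*)}\right]\le\alpha.
\end{equation}
\end{theorem}

The first ratio is the false discovery proportion, which can exceed $\alpha$. The
second cannot, by \eqref{eq:Tstar}. Ties and zeros among the $w_j$ are allowed
and need no separate treatment.

\subsection{PC-Knockoff procedure}

Split an i.i.d.\ sample from $(\bx,\by)$ into parts of sizes $n_1$ and $n_2$, and
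fix $d<n_2/2$.

\medskip\noindent\textsc{(1) Screening step.} Run PC-Screen on the first part,
and let $\wh{\calA}_1$ index the $d$ highest ranked features. Write
$\bz=(X_j)_{j\in\wh{\calA}_1}$.

\medskip\noindent\textsc{(2) Knockoff step.} On the second part, generate
knockoff features $\wt{\bz}=(\wt X_j)_{j\in\wh{\calA}_1}$ and compute
\[
\wh W_j=\wh{\pc}(X_j,\by)^2-\wh{\pc}(\wt X_j,\by)^2,\qquad j\in\wh{\calA}_1.
\]
Output $\wh{\calA}=\{j\in\wh{\calA}_1:\wh W_j\ge T\}$, where $T$ is the threshold
\eqref{eq:T} of $\wh{\bw}=(\wh W_j)_{j\in\wh{\calA}_1}$.

\medskip
As in \citet{liu2019}, the guarantees assume exact knockoffs and are conditional
on the event $\calE=\{\calA\subseteq\wh{\calA}_1\}$, which is determined by the
first part of the sample.

\begin{condition}[Exact knockoff features]\label{cond:ko}
Given the first part of the sample, the $n_2$ rows used in the knockoff step are
independent copies of a triple $(\bz,\wt{\bz},\by)$ such that
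\begin{itemize}
\item[(a)] for each $j\in\wh{\calA}_1$, exchanging $X_j$ and $\wt X_j$ preserves
the law of $(\bz,\wt{\bz})$;
\item[(b)] $\wt{\bz}$ and $\by$ are conditionally independent given $\bz$.
\end{itemize}
\end{condition}

Let $W_j=\pc(X_j,\by)^2-\pc(\wt X_j,\by)^2$, computed under the law of this
triple, and let $\calH=\wh{\calA}_1\setminus\calA$. The next lemma is the usual
knockoff symmetry of \citet{candes2018}.

\begin{lemma}\label{lem:sym}
Assume Condition~\ref{cond:ko}, and condition on a first part of the sample for
which $\calE$ holds. For each $j\in\calH$ we have $W_j=0$, and replacing $\wh W_j$
by $-\wh W_j$ leaves the law of $\wh{\bw}$ unchanged.
\end{lemma}

We can now state the main theorem. For $s\ge2$, let $C(s)$ be the unique root in
$(0,1)$ of
\begin{equation}\label{eq:root}
C+C^2+\dots+C^s=1.
\end{equation}
Thus $C(2)\approx0.618$, $C(3)\approx0.544$, and $C(s)$ decreases to $1/2$.

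\begin{theorem}\label{thm:main}
Under Condition~\ref{cond:ko}, for every $\alpha\in[0,1]$,
\begin{equation}\label{eq:fdr}
\E\left[\frac{|\wh{\calA}\setminus\calA|}{|\wh{\calA}|\vee1}\,\middle|\,
\calE\right]\le\alpha.
\end{equation}
Suppose also that $s\ge1$, that Condition~\ref{cond:nd} holds, and that on $\calE$
\begin{equation}\label{eq:signal}
\min_{j\in\calA}W_j\ge4c_3n_2^{-\kappa}
\end{equation}
for constants $c_3>0$ and $0\le\kappa<1/2$. Put $c_4=c_0\tau^2c_3^2$ and
$\eta=6n_2\exp(-c_4n_2^{1-2\kappa})$.
\begin{itemize}
\item[(i)] If $\alpha\ge1/s$, then
$\Pr(\calA\subseteq\wh{\calA}\mid\calE)\ge1-\eta$.
\item[(ii)] If $\alpha<1/s$, then
$\Pr(\calA\subseteq\wh{\calA}\text{ or }\wh{\calA}=\varnothing\mid\calE)\ge1-\eta$.
If in addition $s\ge2$, then
$\Pr(\calA\subseteq\wh{\calA}\mid\calE)\le C(s)+\eta$.
\end{itemize}
\end{theorem}

\begin{remark}
Inequality \eqref{eq:fdr} is Theorem 4 of \citet{liu2019}, and (i) and (ii)
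contain their Theorem 5. They state the last bound for $s>2$, with an unspecified
constant in $(0,1)$ that depends only on $s$. Here the constant is explicit and
$s=2$ is included.
\end{remark}

\section{A numerical example}\label{sec:example}

Take $d=4$ and $\alpha=1/3$. Let two active features have $w_1=4$ and $w_2=3$, and
let two inactive features have $w_3=\pm2$ and $w_4=\pm1$, with independent fair
signs. Table~\ref{tab:ex} lists the four outcomes. Both ratios in
\eqref{eq:formula} have mean $5/24$. In the first row the false discovery
proportion is $1/2>\alpha$. Its two contributions of $1/4$ are carried by the two
sign flips to the second and third rows, and the contribution $1/3$ of the second
row is carried to the fourth. The example also has $\alpha<1/s$. The selected set
either contains both active features or is empty, and the former has probability
$1/2\le C(2)$.

\begin{table}[ht]
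\centering
\caption{The two thresholds and the two ratios in \eqref{eq:formula}.}
\label{tab:ex}
\medskip
\begin{tabular}{ccccc}
\toprule
$(w_3,w_4)$ & $T$ & First ratio & $T^*$ & Second ratio\\
\midrule
$(2,1)$   & $1$      & $1/2$ & $1$ & $0$\\
$(2,-1)$  & $2$      & $1/3$ & $1$ & $1/4$\\
$(-2,1)$  & $\infty$ & $0$   & $1$ & $1/4$\\
$(-2,-1)$ & $\infty$ & $0$   & $2$ & $1/3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

We have reproved the guarantees of PC-Knockoff under their original hypotheses.
The main simplification is Theorem~\ref{thm:flip}, which derives FDR control from
one pointwise identity. It uses only the sign symmetry of the null statistics, so
it applies equally to fixed-X and model-X knockoffs with any valid statistic. The
projection correlation enters only in showing that the active statistics are the
largest ones. On that event, sure screening follows by testing a single cut-off,
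and its failure below $1/s$ follows from a ruin bound.

\appendix
\section*{Appendix: Proofs}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

We first prove the results of Section~\ref{sec:fdr}. The proof of
Theorem~\ref{thm:conc}, which does not depend on them, comes last.

\subsection{Proof of Theorem~\ref{thm:flip}}

Fix $j$. Let $\bw'$ be $\bw$ with $w_j$ replaced by $-w_j$, and mark with a prime
the quantities computed from $\bw'$. Then $\calW'=\calW$, and for $0<t\le w_j$,
\[
1+N_-(t)=N_-'(t),\qquad N_+(t)=1+N_+'(t).
\]
So a candidate $t\le w_j$ passes the test in \eqref{eq:T} for $\bw$ exactly when
it passes the test in \eqref{eq:Tstar} for $\bw'$. If one of $T$ and
$T^{*\prime}$ is at most $w_j$, the two are therefore equal. Hence, with
$I(\cdot)$ the indicator function,
\begin{equation}\label{eq:pointwise}
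\frac{I(w_j\ge T)}{N_+(T)\vee1}
=\frac{I(w_j'\le-T^{*\prime})}{1+N_+'(T^{*\prime})},
\end{equation}
both sides being zero if neither threshold is at most $w_j$. For $j\in\calH$ the
vectors $\bw'$ and $\bw$ have the same law, so the primes can be dropped after
taking expectations. Summing over $j\in\calH$ gives the equality in
\eqref{eq:formula}. The second ratio there is at most
$N_-(T^*)/(1+N_+(T^*))$. This is at most $\alpha$ by \eqref{eq:Tstar} if
$T^*<\infty$, and is zero otherwise. \qed

\subsection{Proof of Lemma~\ref{lem:sym}}

By Condition~\ref{cond:ko}(b) and $\calA\subseteq\wh{\calA}_1$, the law of $\by$
given $(\bz,\wt{\bz})$ is a function of $\bx_{\calA}$. For $j\in\calH$, exchanging
$X_j$ and $\wt X_j$ fixes $\bx_{\calA}$ and preserves the law of
$(\bz,\wt{\bz})$, so it preserves the law of $(\bz,\wt{\bz},\by)$. In particular
$(X_j,\by)$ and $(\wt X_j,\by)$ have the same law, and $W_j=0$. Making the
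exchange in every row preserves the law of the sample, changes the sign of
$\wh W_j$, and leaves the other statistics unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

It suffices to prove each bound conditionally on a first part of the sample for
which $\calE$ holds, and then average. Lemma~\ref{lem:sym} and
Theorem~\ref{thm:flip} give \eqref{eq:fdr}.

For the rest, let $\varepsilon=c_3n_2^{-\kappa}$. Let $\calG$ be the event that
all $2d$ estimates $\wh{\pc}(X_j,\by)^2$ and $\wh{\pc}(\wt X_j,\by)^2$ have error
less than $\varepsilon$. Since $\wt X_j$ has the law of $X_j$, inequality
\eqref{eq:conc2} applies to each of them, and $2d<n_2$ gives
$\Pr(\calG^c)\le\eta$. On $\calG$, by \eqref{eq:signal} and Lemma~\ref{lem:sym},
we have $\wh W_j>2\varepsilon$ for $j\in\calA$ and $|\wh W_j|<2\varepsilon$ for
$j\in\calH$. So on $\calG$ the value $t_0=\min_{j\in\calA}\wh W_j$ belongs to
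$\calW$ and satisfies
\[
N_+(t_0)=s,\qquad N_-(t_0)=0.
\]

(i) If $\alpha\ge1/s$, then on $\calG$ the candidate $t_0$ passes the test in
\eqref{eq:T}. Hence $T\le t_0$ and $\calA\subseteq\wh{\calA}$.

(ii) Let $\alpha<1/s$, and suppose that $\calG$ holds and
$\wh{\calA}\ne\varnothing$. Then $T<\infty$, and \eqref{eq:T} gives
\begin{equation}\label{eq:cross}
N_+(T)-s>sN_-(T).
\end{equation}
In particular $N_+(T)>N_+(t_0)$, so $T<t_0$ and $\calA\subseteq\wh{\calA}$. This
proves the first claim.

Now let $s\ge2$. List the nonzero $\wh W_j$, $j\in\calH$, by decreasing magnitude,
breaking ties by index. Form a walk from $0$ that steps $+1$ at each positive
entry and $-s$ at each negative entry. On
$\calG\cap\{\wh{\calA}\ne\varnothing\}$, the entries of magnitude at least $T$
consist of $N_+(T)-s$ positive and $N_-(T)$ negative ones, so by \eqref{eq:cross}
the walk reaches a height of at least $1$.

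Given the magnitudes, all sign patterns of the list are equally likely, by
repeated use of Lemma~\ref{lem:sym}. The steps are thus independent and fair. Let
$r_m(h)$ be the probability that such a walk is at height at least $h$ at one of
the times $0,\dots,m$. Write $C=C(s)$. Multiplying \eqref{eq:root} by $1-C$ gives
$1+C^{s+1}=2C$. We claim that $r_m(h)\le C^h$ for all integers $h$. This is clear
if $h\le0$ or $m=0$. Otherwise, by induction on $m$,
\[
r_m(h)=\tfrac12r_{m-1}(h-1)+\tfrac12r_{m-1}(h+s)
\le\tfrac12C^{h-1}(1+C^{s+1})=C^h.
\]
Taking $h=1$ gives $\Pr(\calG\cap\{\wh{\calA}\ne\varnothing\})\le C$. Therefore
$\Pr(\calA\subseteq\wh{\calA})\le\Pr(\wh{\calA}\ne\varnothing)\le C+\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:conc}}

We use the bounded differences inequality \citep{mcdiarmid1989}: if a function $f$
of $n$ independent variables changes by at most $c$ when any one variable is
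changed, then $\Pr(|f-\E f|\ge t)\le2\exp\{-2t^2/(nc^2)\}$ for all $t>0$.

Write $\theta_{xy}=\pcov(\bx,\by)^2$ and $\wh\theta_{xy}$ for its estimate, and
similarly for the pairs $(\bx,\bx)$ and $(\by,\by)$. For each $r$ the matrix
$(B_{klr})_{k,l}$ has zero row and column sums, so $A_{klr}$ may be replaced by
$a_{klr}$ in $\wh\theta_{xy}$. This gives
\[
\wh\theta_{xy}=n^{-5}\sum_{k,l,r,u,v=1}^n
a_{klr}(b_{klr}-b_{kvr}-b_{ulr}+b_{uvr}).
\]
All summands, and $\theta_{xy}$, lie in $[-2\pi^2,2\pi^2]$, an interval of length
$M=4\pi^2$. A summand with five distinct indices has mean $\theta_{xy}$, by
\eqref{eq:pcov} and the symmetry of the angles in their first two indices. At
most a fraction $10/n$ of the summands have a repeated index, so
$|\E\wh\theta_{xy}-\theta_{xy}|\le10M/n$. At most a fraction $5/n$ involve a given
observation, so we may take $c=5M/n$. For $\varepsilon\ge20M/n$, the choice
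$t=\varepsilon/2$ yields
\[
\Pr(|\wh\theta_{xy}-\theta_{xy}|\ge\varepsilon)
\le2\exp\{-n\varepsilon^2/(50M^2)\},
\]
which is \eqref{eq:conc1}. In the remaining cases this bound is trivial. Its left
side is zero if $\varepsilon>M$, and its right side is at least $2e^{-2/5}>1$ if
$\varepsilon\le\min(M,20M/n)$.

Next write $\omega=\pc(\bx,\by)^2$ and $\wh\omega$ for its estimate. By the
Cauchy--Schwarz inequality, $|\wh\omega|\le1$ and
$\wh\theta_{xy}=\wh\omega\,(\wh\theta_{xx}\wh\theta_{yy})^{1/2}$, even when the
last factor vanishes. Hence
\[
\wh\omega-\omega
=\frac{\wh\theta_{xy}-\theta_{xy}}{(\theta_{xx}\theta_{yy})^{1/2}}
+\wh\omega\left\{1-\left(\frac{\wh\theta_{xx}}{\theta_{xx}}\cdot
\frac{\wh\theta_{yy}}{\theta_{yy}}\right)^{1/2}\right\}.
\]
Suppose that $\wh\theta_{xy}$, $\wh\theta_{xx}$ and $\wh\theta_{yy}$ all have error
less than $\tau\varepsilon/2$. Then the first term is less than $\varepsilon/2$ in
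absolute value. So is the second, because the two nonnegative ratios differ from
$1$ by less than $\varepsilon/2$ and their geometric mean lies between them.
Applying \eqref{eq:conc1} to the three pairs, with $\tau\varepsilon/2$ in place of
$\varepsilon$, gives \eqref{eq:conc2}. \qed

\end{document}
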